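# A Cost-Function Dichotomy for Order-Independent Control Sets in Congestion Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner can move a game to a chosen Nash equilibrium by forcing some players to adopt it and letting the others best respond. Polevoy and Schweichhart call the forced players an order-independent control set if the others remain willing to follow, whichever of them have already moved. They show that recognising such a set is coNP-complete, and leave open the problem of finding a smallest one.

We determine its approximability in $n$-player congestion games with at most two explicitly listed strategies per player, for every fixed cost function shared by the resources. If the function is not affine, approximation within $n^{1-\epsilon}$ is $\Sigma_2^p$-hard. If it is affine and non-constant, the threshold is $(1+o(1))\ln n$ unless P = NP, and a logarithmic approximation extends to all polymatrix games. Without order-independence, the affine case is NP-hard to approximate within $n^{1-\epsilon}$, so there the stronger requirement gives the easier problem. The main tool is an integer code that protects the auxiliary players of a reduction from being controlled, at almost no cost in size.

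## 1 Introduction

People seldom change their behaviour at the same moment. Suppose that commuters have settled on one pattern of routes, and a planner prefers another stable pattern. She can instruct some commuters to switch and wait for the rest to react. Each reaction changes the congestion that the later commuters face. She therefore wants a small group whose switch makes following a best response, in whatever order the others react.

Polevoy and Schweichhart [1] formalise two versions of this task. A *direct* control set must convince the others immediately after it switches. An *order-independent* one must keep them convinced after any of them have followed. For games given by a utility oracle, they prove that a smallest direct control set is NP-hard to approximate within $n^{1-\epsilon}$. They also prove that verifying order-independence is coNP-complete, and for this reason set the second version aside. This leaves open how hard that version is, and whether it becomes tractable in concrete games.

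We answer both questions for congestion games. In the table, all resources have the same fixed cost function $f$, and every player has at most two explicitly listed strategies. The lower bounds hold for every $\epsilon>0$, even when the starting and target profiles are strict equilibria.

| $f$ | Smallest direct control set | Smallest order-independent control set |
|---|---|---|
| constant | empty | empty |
| affine, non-constant | NP-hard within $n^{1-\epsilon}$ | approximable within $\ln n+\ln\ln n+O(1)$; NP-hard within $(1-\epsilon)\ln n$ |
| not affine | NP-hard within $n^{1-\epsilon}$ | $\Sigma_2^p$-hard within $n^{1-\epsilon}$ |

The last entry is the main result. Already for $f(x)=x^2$, an algorithm with a SAT oracle cannot substantially beat the trivial factor $n$, unless the polynomial hierarchy collapses.

The obstacle to proving it is that the planner may control anyone. A reduction to congestion games needs many auxiliary players, and the planner can disable the construction by controlling them. Replicating each of them would square the number of players and give only the factor $n^{1/2-\epsilon}$. Instead, we let all auxiliary variables share one pool of players of almost linear size.

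Section 2 presents the model and Section 3 the related work. Section 4 turns low-degree polynomials into congestion games with a prescribed cost function. Section 5 constructs the shared pool and proves the main result. Section 6 treats affine costs, and also approximates the coordination games of [1] with any number of colours.

We thus identify the affine functions as exactly the cost functions for which order-independent control of these games can be approximated well.

## 2 Model

Consider a game with players $N$, where $|N|=n$, strategy sets $S_i$ and costs $C_i$. We are given a starting profile $s$ and a target Nash equilibrium $d$. For $T\subseteq N$, let $s^T$ be the profile in which the players in $T$ play as in $d$ and the others play as in $s$. A player $i\notin T$ is **content at $T$** if $d_i$ is a best response to $s^T_{-i}$.

**Definition 1** ([1]). A set $A\subseteq N$ is a **direct control set** if every player outside $A$ is content at $A$. It is an **order-independent control set** if, for every $T\supseteq A$, every player outside $T$ is content at $T$.

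We minimise $|A|$. Our algorithms also allow non-negative weights on the players, while our lower bounds use unit weights.

In a **congestion game**, strategies are sets of resources, and $C_i(x)=\sum_{r\in x_i}c_r(\ell_r(x))$, where $\ell_r(x)$ is the number of players using $r$. Strategies are listed explicitly in the input.

**Definition 2.** Fix a polynomial-time computable function $f:\{1,2,\dots\}\to\mathbb Q$. An **$f$-instance** is a congestion game in which $c_r=f$ for every resource and every player has at most two strategies, together with two strict Nash equilibria $s$ and $d$.

For a complexity class $\mathcal C$, a problem is **$\mathcal C$-hard to approximate within $\rho$** if every language in $\mathcal C$ can be decided in polynomial time from estimates lying between the optimum and $\rho$ times the optimum.

### 2.1 Basic Properties

If $f$ is constant, no player affects another, so the empty set is a control set of both kinds. In general, we have the following upper bounds.

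**Observation 1.** Suppose the costs are computable in polynomial time. Deciding whether there is an order-independent control set of weight at most $k$ is in $\Sigma_2^p$. With an NP oracle, an $n$-approximation can be found in polynomial time.

*Proof.* Feasibility of a given set is a coNP property, which proves the first claim. For the second, sort the players by increasing weight and return the shortest feasible prefix. Suppose it is non-empty and ends with player $j$. Supersets of feasible sets are feasible, so an optimal set contains $j$ or a later player. The prefix weighs at most $n$ times as much as that player. ∎

The two kinds of control sets differ even in singleton games.

**Example 1.** Take four resources with cost $f(x)=x$, and eight players who may each use any one resource. In $s$ there are two players on each resource, and $d$ shifts everybody cyclically to the next resource, as in an example of [1].

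Controlling the players who start on resources 1 and 3 gives the loads $(0,4,0,4)$. Every other player is then heading to an empty resource, so this is a direct control set. However, once one player has moved from resource 2 to resource 3, her partner strictly prefers resource 1 to resource 3. Hence the remark in the conclusions of [1], that in singleton games the players may follow in any order, does not hold for best responses.

## 3 Related Work

The closest work is [1], whose two hardness results we described above. To our knowledge, neither an approximation algorithm nor hardness beyond coNP was known for order-independent control sets.

Other notions of control ask different questions. Como, Durand and Fagnani [2] seek a smallest set of players that drives a binary supermodular game from its least to its greatest equilibrium. Irfan and Ortiz [3] seek players whose actions single out an equilibrium. Klimm and Matuschke [4] steer optimisation problems by modifying the costs of few elements. Eliaz [5] requires incentives to survive any small set of faulty players, whereas here the reliable players are chosen.

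Order-independent control is an interdiction problem, since the planner must block every bad intermediate profile. Grüne and Wulf [6] prove $\Sigma_2^p$-completeness for many unit-cost interdiction problems. They protect auxiliary elements by *invulnerability gadgets*, such as making more copies of an element than the budget can remove. We need protection with a much smaller overhead, because we transfer the inapproximability results of Umans [7] and of Ta-Shma, Umans and Zuckerman [8].

Our replacement is a code for a memory with stuck cells, a setting introduced by Kuznetsov and Tsybakov [9]. It must work over the integers, since a congestion cost has no direct access to parities of many players. We build it from the Gilbert–Varshamov argument and Elias's product codes [10]. Combining matrices that work for different primes resembles an idea of Cramer and Fehr [11].

Finally, Monderer and Shapley [12] show that every finite potential game is a congestion game. Section 4 gives a polynomial-size version for low-degree potentials and a single prescribed cost function.

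## 4 Polynomials as Congestion Games

Write $\Delta f(x)=f(x+1)-f(x)$. Then $f$ is non-constant exactly when $\Delta f\not\equiv0$, and non-affine exactly when $\Delta^2f\not\equiv0$. For a function $\Psi$ of Boolean variables, let $\partial_i\Psi(y)$ be its value with $y_i=1$ minus its value with $y_i=0$, the other variables being as in $y$.

**Lemma 1.** Fix $q\in\{2,3\}$ and $f$ with $\Delta^{q-1}f\not\equiv0$. There are constants $\gamma>0$ and $\kappa$ with the following property. Let $\Psi$ be a multilinear polynomial of degree at most $q$ in variables $(y_i)_{i\in V}$, with integer coefficients whose absolute values sum to $W$. In time polynomial in $|V|$ and $W$, one can construct a congestion game such that:

1. every resource has cost function $f$;
2. each $i\in V$ is a player with two strategies $s_i$ and $d_i$, encoded by $y_i=0$ and $y_i=1$, and there are $\kappa$ further players with one strategy each;
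3. for all $i\in V$ and all $y$, we have $C_i(s_i,y_{-i})-C_i(d_i,y_{-i})=\gamma\,\partial_i\Psi(y)$.

*Proof.* Let $F(x)=f(1)+\dots+f(x)$, with $F(0)=0$. When one player deviates, Rosenthal's potential $\Phi=\sum_rF(\ell_r)$ changes exactly as her cost does [13]. It therefore suffices to arrange that $\Phi=\text{const}-\gamma\Psi$.

Choose $x_0\ge0$ such that
$$\delta:=\Delta^qF(x_0)=\Delta^{q-1}f(x_0+1)\ne0 .$$
The players with one strategy are $x_0$ *background* players and $q-1$ *padding* players. Put $\sigma_i=2y_i-1$ for $i\in V$, and $\sigma_i=1$ for the padding players.

Let $I$ be a set of $q$ non-background players, and let $\eta\in\{\pm1\}$. The *gadget* $(I,\eta)$ has one new resource for each $\omega\in\{\pm1\}^I$ with $\prod_{j}\omega_j=\eta$. All background players use this resource, and $j\in I$ uses it exactly when $\sigma_j=\omega_j$. Thus a player $j\in V\cap I$ has it in $d_j$ if $\omega_j=1$, and in $s_j$ otherwise.

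The number of the gadget's resources used by exactly $k$ members of $I$ is $\binom qk$ if $(-1)^{q-k}=\eta\prod_{j\in I}\sigma_j$, and zero otherwise. So the gadget contributes to $\Phi$ the amount
$$\sum_{k=0}^q\binom qkF(x_0+k)\,\frac{1+(-1)^{q-k}\eta\prod_{j\in I}\sigma_j}{2}
=\text{const}+\frac{\delta\eta}{2}\prod_{j\in I}\sigma_j .$$

Substituting $y_i=(1+\sigma_i)/2$ gives
$$2^q\Psi=\text{const}+\sum_{1\le|J|\le q}a_J\prod_{j\in J}\sigma_j ,$$
with integers $a_J$ satisfying $\sum_J|a_J|\le2^qW$. For each $J$ with $a_J\neq0$, extend $J$ by padding players to a set $I$ of size $q$. Add $|a_J|$ copies of the gadget $(I,-\operatorname{sign}(\delta a_J))$. Then $\Phi=\text{const}-2^{q-1}|\delta|\,\Psi$.

Finally, add a private resource to each strategy, so that all strategies are distinct and non-empty. This changes $\Phi$ by a constant. ∎

We call the result **the game of $\Psi$**, and call $\partial_i\Psi$ the **gain** of player $i$. The profile $s$ is $y=\mathbf 0$ and the profile $d$ is $y=\mathbf 1$. A player $i\in V\setminus T$ is content at $T$ exactly when her gain at the indicator vector of $T$ is non-negative. The players with one strategy are always content, and controlling them has no effect, so we ignore them except when counting players.

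## 5 Hardness for Non-Affine Costs

We reduce from **Succinct Set Cover**. An instance consists of 3-DNF formulas $\varphi_1,\dots,\varphi_m$ whose disjunction is a tautology. A *cover* is a subfamily whose disjunction is still a tautology, and $\tau$ denotes the smallest size of a cover.

**Theorem A** ([7, 8]). Deciding whether $\tau\le k$ is $\Sigma_2^p$-complete. For every $\epsilon>0$, it is $\Sigma_2^p$-hard to approximate $\tau$ within $Z^{1-\epsilon}$, where $Z$ is the size of the instance.

### 5.1 Protecting the Auxiliary Players

A controlled player is a variable stuck at 1. We want to store $M$ bits as integer linear forms in little more than $M$ Boolean variables, in such a way that every bit string can be written even when any $M$ variables are stuck. We start with a matrix of constant size.

**Lemma 2.** For every $k\ge1$ there is an integer matrix $B$ with $k$ rows and $16k$ columns such that, after deleting any $k$ columns, the remaining columns generate the group $\mathbb Z^k$.

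*Proof.* For a prime $p$, call a $k\times8k$ integer matrix *$p$-good* if any $7k$ of its columns span $\mathbb F_p^k$.

Consider a uniformly random matrix over $\mathbb F_p$. A fixed set of $7k$ columns fails to span only if some non-zero vector is orthogonal to all of them. This has probability less than $p^k\cdot p^{-7k}$. Since $\binom{8k}{k}p^{-6k}\le(8e/64)^k<1$, a $p$-good matrix exists for every $p$.

Let $B_1$ be 2-good. Any $7k$ of its columns contain a $k\times k$ submatrix with odd, hence non-zero, determinant. Therefore $B_1$ is $p$-good for all but finitely many primes. By the Chinese remainder theorem, applied to each entry, some integer matrix $B_2$ is $p$-good for all these exceptional primes. Let $B=[B_1\mid B_2]$.

Delete $k$ columns, and let $L$ be the group that the others generate. Each half of $B$ keeps at least $7k$ columns, so $L+p\mathbb Z^k=\mathbb Z^k$ for every prime $p$. Thus the finitely generated abelian group $\mathbb Z^k/L$ has no quotient of prime order, and so it is trivial. ∎

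Tensor powers give large matrices while keeping all numbers polynomially bounded.

**Lemma 3.** Fix $\epsilon>0$. Given $M\ge2$, one can compute in time polynomial in $M$ an integer $b=O(\log M)$ and an integer matrix $H$ with $M$ rows, $O(M^{1+\epsilon})$ columns and entries of absolute value $M^{O(1)}$, with the following property. For every set $D$ of at most $M$ columns and every $z\in\{0,1\}^M$, some integer vector $v$ satisfies
$$Hv=z,\qquad v_j=0\ \text{ for all } j\in D,\qquad \|v\|_\infty<2^b .$$

*Proof.* Fix an integer $k\ge\max(2,16^{1/\epsilon})$ and a matrix $B$ from Lemma 2. Both depend only on $\epsilon$. Let $H_c=B^{\otimes c}$. We claim that there is a constant $\beta\geq 1$ such that the following holds for every $c\ge1$.

> For every set $D$ of at most $k^c$ columns and every $z\in\mathbb Z^{k^c}$, the system $H_cv=z$ has an integer solution that vanishes on $D$ and satisfies $\|v\|_\infty\le\beta^c\|z\|_\infty$.

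For $c=1$, fix a solution for each of the finitely many pairs consisting of a set $D$ and a unit vector $z$. Their integer combinations solve all other systems, which gives $\beta$.

For $c\ge2$, write $H_c=B\otimes H_{c-1}$. Split $z$ into blocks $z_1,\dots,z_k$, and split $v$ into blocks $v_1,\dots,v_{16k}$. The system becomes
$$\sum_jB_{aj}\,H_{c-1}v_j=z_a\qquad(a=1,\dots,k).$$
Call block $j$ *bad* if it contains more than $k^{c-1}$ columns of $D$. Fewer than $k$ blocks are bad. Apply the case $c=1$ to each coordinate separately. This gives integer vectors $w_j$, equal to zero for bad $j$, with $\sum_jB_{aj}w_j=z_a$ for all $a$ and $\|w_j\|_\infty\le\beta\|z\|_\infty$. Put $v_j=0$ for bad $j$. For every other $j$, use induction to solve $H_{c-1}v_j=w_j$ while avoiding $D$. This proves the claim.

Now take $c=\lceil\log_kM\rceil$, let $H$ consist of the first $M$ rows of $H_c$, and let $b$ be the least integer with $2^b>\beta^c$. The required property follows from the claim by padding $z$ with zeros. The number of columns is
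$$(16k)^c\le16k\,M^{1+\log_k16}\le16k\,M^{1+\epsilon}.$$
Each entry is a product of $c=O(\log M)$ entries of $B$, so it is polynomially bounded. ∎

For every column $j$ of $H$ and every $0\le t<b$, introduce two **memory players** with variables $y^+_{jt}$ and $y^-_{jt}$. Define the integer linear forms
$$v_j(y)=\sum_{t=0}^{b-1}2^t\,(y^+_{jt}-y^-_{jt}),\qquad z(y)=Hv(y).$$

**Corollary 1.** There are $O(M^{1+\epsilon}\log M)$ memory players. If at most $M$ of their variables are fixed to 1, the others can be set so that $z(y)$ equals any prescribed vector in $\{0,1\}^M$.

*Proof.* Let $D$ be the set of columns that contain a fixed variable, and take $v$ from Lemma 3. In the columns of $D$, set all variables to 1, so that $v_j(y)=0$. In every other column, write the positive and negative parts of $v_j$ in binary. ∎

### 5.2 The Reduction

**Theorem 1.** Let $f$ be any non-affine function, and let $\epsilon>0$. On $f$-instances, deciding whether there is an order-independent control set of size at most $k$ is $\Sigma_2^p$-complete. Approximating the smallest size within $n^{1-\epsilon}$ is $\Sigma_2^p$-hard. Both statements hold even on instances in which a single player forms a direct control set.

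*Proof.* Membership in $\Sigma_2^p$ is Observation 1. For hardness, assume $\epsilon<1$, and take a Succinct Set Cover instance $\varphi_1,\dots,\varphi_m$ of size $Z$ over $\nu$ variables. By repeating literals, assume that every term has exactly three. Let $\theta$ be the total number of terms, and put
$$M=\nu+2\theta+m+1=O(Z).$$
We construct an $f$-instance whose optimum is exactly $\tau+1$.

*A quadratic test for covers.* Consider an integer vector $z\in\mathbb Z^M$. Its first $\nu$ coordinates represent the variables of the formulas. For each term $t$, two further coordinates serve as slack variables $g_t$ and $h_t$. Let $i(t)$ be the index of the formula containing $t$. Let $\lambda_t(z)$ be the sum of the three literals of $t$, where a positive literal is written as $z_a$ and a negative one as $1-z_a$. For $x\in\{0,1\}^m$, define
$$P(x,z)=\sum_{a=1}^Mz_a(z_a-1)+\sum_t\bigl(x_{i(t)}+\lambda_t(z)+g_t+2h_t-3\bigr)^2 .$$
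Every summand is a non-negative integer. We claim:

- **(P1)** If $\{\varphi_i:x_i=1\}$ is a cover, then $P(x,z)\ge1$ for all $z\in\mathbb Z^M$.
- **(P2)** Otherwise, $P(x,z)=0$ for some $z\in\{0,1\}^M$.

Indeed, $P=0$ forces $z$ to be Boolean and forces $x_{i(t)}+\lambda_t(z)\le3$ for every $t$. Then $z$ satisfies no term of a selected formula, which proves (P1). Conversely, an assignment that satisfies no selected formula has $0\le x_{i(t)}+\lambda_t\le3$ for every $t$. The bits $g_t$ and $h_t$ can then make every square vanish, which proves (P2).

*The game.* The players are:

- a *trigger*, with variable $y_0$;
- $m$ *selectors*, with variables $x_1,\dots,x_m$;
- the memory players of Corollary 1, constructed for $M$ and $\epsilon/2$;
- $M+1$ *checkers*.

Substitute $z=z(y)$ into $P$, and replace the square of each Boolean variable by that variable. We obtain a multilinear quadratic polynomial $\hat P$ in the selector and memory variables, with polynomially bounded integer coefficients. Let $W_0$ be the sum of their absolute values, so that $0\le\hat P\le W_0$. Put $\Lambda=2(M+1)W_0+1$.

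Let $U$ be the sum of the checkers' variables, and let $Y$ be the sum of the selector and memory variables. Define
$$\Psi=U\bigl(2\hat P-1-\Lambda(1-y_0)\bigr)+\Lambda(2y_0-1)Y-y_0 .$$
This polynomial is multilinear, has degree at most three, and has polynomially bounded integer coefficients. Since $f$ is not affine, Lemma 1 constructs the game of $\Psi$ in polynomial time. The gains are:

| Player | Gain |
|---|---|
| checker | $2\hat P-1-\Lambda(1-y_0)$ |
| selector or memory player $i$ | $2U\,\partial_i\hat P+\Lambda(2y_0-1)$ |
| trigger | $\Lambda U+2\Lambda Y-1$ |

We have $|2U\,\partial_i\hat P|\le2(M+1)W_0<\Lambda$, and also $2\hat P<\Lambda$. Consequently:

- **(a)** If $y_0=0$, all checkers, selectors and memory players have negative gain.
- **(b)** If $y_0=1$, all selectors and memory players have positive gain. A checker has positive gain if $\hat P\ge1$, and gain $-1$ if $\hat P=0$.

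At $s$, the trigger's gain is $-1$, so $s$ is a strict equilibrium by (a). At $d$, the trigger's gain is positive. All formulas together form a cover, so $d$ is a strict equilibrium by (P1) and (b). We therefore have an $f$-instance.

The trigger alone is a direct control set. When only she has switched, $x=\mathbf 0$ and $z=\mathbf 0$. Some term has only positive literals, because the all-ones assignment is covered. This term contributes 9 to $\hat P$, so everybody else is content by (b).

*The optimum is at most $\tau+1$.* Let $A$ consist of the trigger and the selectors of a smallest cover. At every $T\supseteq A$, we have $y_0=1$, and the selected formulas form a cover. By (P1) and (b), every player outside $T$ is content.

*The optimum is at least $\tau+1$.* Let $A$ be a smallest order-independent control set. We have just shown that $|A|\le m+1\le M$, so some checker $j$ lies outside $A$. She is content at $A$, so $A$ contains the trigger by (a).

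Suppose that the selectors in $A$ do not form a cover, and let $x$ be their indicator vector. By (P2), some $z\in\{0,1\}^M$ has $P(x,z)=0$. The set $A$ contains at most $M$ memory players. By Corollary 1, we can add further memory players to $A$ and obtain a set $T\supseteq A$ at which $z(y)=z$. Then $\hat P=0$ at $T$, and $j\notin T$ has gain $-1$. This contradicts order-independence. Hence $A$ contains at least $\tau$ selectors in addition to the trigger.

*The ratio.* The optimum is $\tau+1$, so the decision problem is $\Sigma_2^p$-hard by Theorem A. For large $Z$, the number of players satisfies
$$n=O(M^{1+\epsilon/2}\log M)\le Z^{1+\epsilon}.$$
An estimate $E$ of the optimum within $n^{1-\epsilon}$ therefore satisfies
$$\tau\le E\le2Z^{1-\epsilon^2}\tau\le Z^{1-\epsilon^2/2}\tau$$
for large $Z$. Theorem A, applied with $\epsilon^2/2$, completes the proof. ∎

Together with Observation 1, this determines the exponent. With an NP oracle, the factor $n$ is attainable. The factor $n^{1-\epsilon}$ is not, unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.

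## 6 Affine Costs

We now show that non-affinity is necessary for Theorem 1, unless the polynomial hierarchy collapses.

### 6.1 Polymatrix Games

A **polymatrix game** has costs $C_i(x)=C_{ii}(x_i)+\sum_{j\ne i}C_{ij}(x_i,x_j)$, given by explicit rational tables. Every congestion game with affine costs $c_r(\ell)=a_r\ell+b_r$ has this form: take
$$C_{ii}(x_i)=\sum_{r\in x_i}(a_r+b_r),\qquad C_{ij}(x_i,x_j)=\sum_{r\in x_i\cap x_j}a_r .$$
We use the following result of Chekuri and Quanrud.

**Theorem B** ([14]). Consider a feasible program $\min\{w\cdot\chi: G\chi\ge g,\ \chi\in\{0,1\}^n\}$ with non-negative rational data. If every column of $G$ has at most $Q\ge3$ non-zero entries, the program can be approximated within $\ln Q+\ln\ln Q+O(1)$ in polynomial time.

**Theorem 2.** In a polymatrix game, with any starting profile and any target equilibrium, order-independence can be verified in polynomial time. A lightest order-independent control set can be approximated in polynomial time within $\ln Q+\ln\ln Q+O(1)$, where $Q=\max\{3,\sum_i(|S_i|-1)\}$.

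*Proof.* Fix a player $i$ and an alternative strategy $t\in S_i\setminus\{d_i\}$. Let $\mu_{it}=C_i(t,d_{-i})-C_i(d)$ be the advantage of $d_i$ over $t$ at the target. For $j\ne i$, let
$$h_{itj}=\bigl[C_{ij}(t,d_j)-C_{ij}(d_i,d_j)\bigr]-\bigl[C_{ij}(t,s_j)-C_{ij}(d_i,s_j)\bigr]$$
be the part of this advantage that is lost while $j$ has not switched. For $i\notin T$,
$$C_i(t,s^T_{-i})-C_i(d_i,s^T_{-i})=\mu_{it}-\sum_{j\notin T\cup\{i\}}h_{itj}.$$

Suppose that $i\notin A$. Among the sets $T\supseteq A$ with $i\notin T$, this expression is smallest when the uncontrolled players $j\neq i$ that stay behind are exactly those with $h_{itj}>0$. Write $h^+=\max(h,0)$ and $g_{it}=\sum_{j\ne i}h^+_{itj}-\mu_{it}$. Then the minimum equals
$$\sum_{j\in A}h^+_{itj}-g_{it}.$$

Let $\chi$ be the indicator vector of $A$. It follows that $A$ is order-independent if and only if
$$g_{it}\,\chi_i+\sum_{j\ne i}h^+_{itj}\,\chi_j\ \ge\ g_{it}\qquad\text{for all }(i,t)\text{ with }g_{it}>0 .$$
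These are at most $Q$ explicit covering constraints, and $\chi=\mathbf 1$ satisfies them. They can be checked directly, and Theorem B gives the approximation. ∎

For affine $f$-instances, the ratio is thus $\ln n+\ln\ln n+O(1)$.

### 6.2 Coordination Games

In the coordination games of [1], every vertex of a graph chooses a colour. Her utility is the number of neighbours with the same colour, times a non-negative prestige. The target is the profile in which everybody chooses colour 0. The approximation in [1] covers only two colours.

**Corollary 2.** In these games, with any number of colours, a lightest direct control set can be approximated in polynomial time within $\ln Q+\ln\ln Q+O(1)$.

*Proof.* These are polymatrix games. When a neighbour switches to 0, the utility of colour 0 does not decrease, and the utility of no other colour increases. Every direct control set is therefore order-independent, and Theorem 2 applies. ∎

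### 6.3 Hardness

The leading term in Theorem 2 is optimal for games with two strategies per player. As in the treatment of coordination games in [1], we reduce from Dominating Set.

**Proposition 1.** Let $f$ be non-constant, and let $\epsilon>0$. On $f$-instances, a smallest order-independent control set is NP-hard to approximate within $(1-\epsilon)\ln n$.

*Proof.* For every $\alpha>0$, Set Cover instances of size $Z$ are NP-hard to approximate within $(1-\alpha)\ln Z$ [15, 16]. Form the usual graph $(V,E)$, in which the sets form a clique and each element is adjacent to the sets containing it. It has at most $Z$ vertices, none of them isolated, and its domination number equals the smallest size of a cover.

Take the game of $\Psi=2\sum_{ij\in E}y_iy_j-\sum_{i\in V}y_i$, using Lemma 1 with $q=2$. A player's gain is twice the number of her switched neighbours, minus one. So $s$ and $d$ are strict equilibria, and a subset of $V$ is an order-independent control set exactly when it is dominating. Since $n\le Z+\kappa$, taking $\alpha=\epsilon/2$ proves the claim. ∎

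Dropping order-independence makes the same class of games much harder. The next theorem also carries the inapproximability result of [1] from oracle games to explicit congestion games.

**Theorem 3.** Let $f$ be non-constant, for example $f(x)=x$, and let $\epsilon>0$. On $f$-instances, a smallest direct control set is NP-hard to approximate within $n^{1-\epsilon}$.

*Proof.* Assume $\epsilon<1$. Take a 3-CNF formula with $\nu$ variables and $m$ clauses. Put $Z=\nu+m+2$, $K=Z^{\lceil3/\epsilon\rceil}$ and $\Lambda=6K^2m+1$.

The players are a trigger $y_0$, variable players $x_1,\dots,x_\nu$, and $K$ checkers for each clause $c$. Let $U_c$ be the sum of the variables of the checkers of $c$. Let $\lambda_c(x)\in\{0,1,2,3\}$ be the number of true literals in $c$, which is an affine function of $x$. Take the game of the multilinear form of the quadratic polynomial
$$\Psi=\sum_c\Bigl[U_c\bigl(2K\lambda_c-2K+3-\Lambda(1-y_0)\bigr)+U_c(U_c-1)\Bigr]+\Lambda(2y_0-1)\sum_ax_a-y_0 .$$

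A variable player's gain differs from $\Lambda(2y_0-1)$ by at most $6K^2m$. It is therefore positive if $y_0=1$ and negative if $y_0=0$.

Consider a checker of $c$ when $k$ other checkers of $c$ have switched. Her gain is
$$2K\lambda_c+2k-2K+3-\Lambda(1-y_0).$$
If $y_0=0$, this is at most $6K+1-\Lambda<0$. If $y_0=1$, it is positive when $\lambda_c\ge1$ or $k=K-1$, and negative otherwise.

The trigger's gain is $-1$ at $s$ and positive at $d$. Hence $s$ and $d$ are both strict equilibria.

If the formula is satisfiable, the trigger and the true variables of a satisfying assignment form a direct control set of size at most $\nu+1$.

If it is unsatisfiable, let $A$ be any direct control set. The assignment that makes exactly the variable players in $A$ true falsifies some clause. An uncontrolled checker of that clause is content only if the other $K-1$ are controlled. Hence $|A|\ge K-1$.

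For large $Z$ we have $n\le ZK$, and so
$$(\nu+1)\,n^{1-\epsilon}\le Z^2K^{1-\epsilon}\le K/Z<K-1 .$$
An approximation within $n^{1-\epsilon}$ would therefore decide satisfiability. ∎

**Remark 1** (Symmetric games). If $f(2)>f(1)$, Theorems 1 and 3 also hold for symmetric games, now with at most $2n$ common strategies. We use the symmetrisation of Fabrikant, Papadimitriou and Talwar [17]. Give each player $L$ new resources, contained in each of her strategies, and then let everybody use all strategies.

In any profile $s^T$, adopting another player's strategy costs $Lf(2)$ on the new resources instead of $Lf(1)$. The old resources have loads bounded by a constant, so this difference dominates for a polynomially large $L$. Best responses at the profiles $s^T$ are therefore unchanged.

## 7 Conclusions and Future Work

For congestion games with two listed strategies per player, the approximability of order-independent control depends only on whether the cost function is constant, affine or neither. Affine costs make the worst order of reactions easy to identify, and the problem becomes a covering program. A single non-zero second difference of the cost function makes the problem $\Sigma_2^p$-hard to approximate within $n^{1-\epsilon}$.

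Our hard instances use strategies with many resources, so they do not settle singleton or matroid games. Our algorithm needs the strategies to be listed, so it does not settle network games with affine costs. Another question is whether approximate best responses restore a logarithmic guarantee for polynomial costs of bounded degree. Finally, Corollary 1 does not refer to games, and may give tight inapproximability for other unit-cost interdiction problems.

In summary, order-independence makes control much easier to approximate under affine costs, and pushes it to the second level of the polynomial hierarchy under every other cost function.
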